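# Coverage Limits of Inverse-Wishart Posteriors in Spiked Covariance Models: The Cost of Correcting Eigenvalue Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions the inverse-Wishart posterior overestimates spiked eigenvalues. Lee, Park, Kim and Lee (2024) correct this by calibrating the prior or by rescaling posterior draws. We determine how far these strategies can be improved for interval estimation of the leading eigenvalue. We assume Gaussian data, a separated spike above the phase transition and a convergent remaining spectrum. The dimension may grow at any rate. Let $\theta$ be the limiting angle between the leading sample and population eigenvectors. Among proper inverse-Wishart priors with data-dependent degrees of freedom and a data-dependent, asymptotically scalar scale matrix, the best local worst-case coverage of the equal-tailed interval of level $2\Phi(z)-1$ is asymptotically
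$$2\Phi\big(z\sqrt{(\cos 2\theta)_+}\big)-1 .$$
This is below the nominal level whenever $\theta>0$ and is zero once $\theta\ge 45^\circ$, although valid confidence intervals of relative length $O(n^{-1/2})$ exist. We also find the exact optimum for arbitrary data-dependent scale matrices, for arbitrary multiplicative corrections, and for both together. Explicit procedures attain each optimum. The main tool is a sharp bound on the quantile spacings of the largest eigenvalue of an inverse-Wishart matrix, which needs no eigengap or edge regularity.

## 1 Introduction

The largest eigenvalue of a covariance matrix is the variance of the first principal component. When the dimension $p$ is large compared with the sample size $n$, its sample version is biased upward, and the sample eigenvector can stay at a positive angle from its target (Paul, 2007; Wang and Fan, 2017). Above the phase transition, the eigenvalue bias can be estimated from the other sample eigenvalues and removed (Mestre, 2008; Bai and Ding, 2012).

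The inverse-Wishart prior is convenient here because its posterior can be sampled directly, but it adds further upward bias. Lee et al. (2024) proposed two remedies. *Prior calibration* selects the degrees of freedom from the data, and *post-hoc correction* multiplies each posterior eigenvalue by a data-dependent factor. For a model with $K$ spikes they proved posterior contraction under conditions that include
$$\frac{p\,\lambda_{0,K+1}}{n\,\lambda_{0,K}}\to0, \tag{1}$$
where $\lambda_{0,j}$ are the population eigenvalues. They assessed coverage by simulation. This leaves open whether better formulas for the hyperparameters or the factor could give valid intervals when (1) fails.

Earlier theory does not answer this question. The Bernstein–von Mises results of Gao and Zhou (2016) and the credible sets of Silin and Spokoiny (2018) concern dimensions that are small relative to $n$. Sarkar et al. (2023) proved inconsistency of inverse-Wishart-type posteriors for the whole matrix in high dimensions, which does not preclude inference on one eigenvalue. Kim et al. (2025) allow the ratio in (1) to be merely bounded and obtain rates for a generalized shrinkage prior, again studying coverage numerically. We know of no earlier coverage bound that applies to every data-dependent inverse-Wishart prior.

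In this work we compute the best attainable coverage exactly, under Assumptions 1 and 2 below. In the single-spike model with equal non-spiked eigenvalues, (1) turns out to be necessary and sufficient for prior calibration to reach the nominal level, even with an arbitrary data-dependent scale matrix. The same holds for post-hoc correction with an asymptotically scalar scale matrix. The obstruction is the width of the posterior. The degrees of freedom that remove the bias also reduce the spread, and repulsion from the other eigenvalues reduces it further.

The main difficulty is that a data-dependent scale matrix can create ties, clusters or critical spikes, so the posterior has no single limit law. Gaussian limits for outliers (Paul, 2007; Bai and Yao, 2008) and Tracy–Widom limits at regular edges (Fan and Johnstone, 2017) cover only some of these cases. We treat all of them by converting a large deviation bound into a fluctuation bound with the sharp constant.

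The argument combines three existing ideas. Inverse-Wishart matrices can be represented as Gaussian mixtures, as Assiotis (2019) showed in the complex case. Spherical integrals give large deviation bounds for extreme eigenvalues (Guionnet and Husson, 2020; Husson and McKenna, 2023). Ehrhard's inequality links the tails and fluctuations of convex functions (Paouris and Valettas, 2018; Valettas, 2019).

We also need an information bound for the spike when the eigenvectors are unknown. The closest result is the local asymptotic normality theorem of Dharmawansa et al. (2014) for rank-one spiked F-ratios in proportional dimension. We prove the bound needed here for a general spectrum and any dimension, by integrating by parts along rotations.

Section 2 describes the model and the procedures. Section 3 gives the optimal coverage, and Section 4 states the two results behind it. Section 5 evaluates the formulas, and Section 6 concludes. Proofs are in the Appendix.

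## 2 Spiked Covariance Model and Corrected Posteriors

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma_0)$ vectors, where $p=p_n\ge2$. Write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. Put $S_n=n^{-1}\sum_iX_iX_i^\top$ and $s_j=\lambda_j(S_n)$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

We measure eigenvalues in units of a reference value of the leading spike, which may depend on $n$. Let $\Theta_n(M)$ consist of all $\Sigma_0$ with arbitrary eigenvectors and eigenvalues
$$\lambda_{0,1}=e^{h/\sqrt n},\quad |h|\le M,\qquad \lambda_{0,j}=\tau_j\quad(j\ge2). \tag{2}$$
The numbers $\tau_2\ge\dots\ge\tau_p>0$ may depend on $n$ and may include further spikes.

**Assumption 1 (Separation and limiting spectrum).** There is a constant $\bar\tau<1$ with $\tau_2\le\bar\tau$. The measures $n^{-1}\sum_{j\ge2}\tau_j\delta_{\tau_j}$ converge weakly to a finite measure $H$ on $[0,\bar\tau]$, possibly zero.

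For $\ell>\bar\tau$ define
$$\alpha(\ell)=\int\frac{dH(u)}{\ell-u},\qquad \beta(\ell)=\int\frac{u\,dH(u)}{(\ell-u)^2},\qquad \psi(\ell)=\ell\{1+\alpha(\ell)\}.$$
Then $\psi'(\ell)=1-\beta(\ell)$.

**Assumption 2 (Supercritical spike).** $\beta(1)<1$.

For $\ell\ge1$ define $\theta(\ell)\in[0,\pi/2)$ by
$$\cos^2\theta(\ell)=\frac{1-\beta(\ell)}{1+\alpha(\ell)} .$$
We write $\alpha,\beta,\theta$ for the values at $\ell=1$. The angle between the leading eigenvectors of $S_n$ and $\Sigma_0$ converges in probability to $\theta$ (Lemma B.1).

As in Lee et al. (2024), $IW_p(A,\nu)$ has density proportional to $|\Sigma|^{-\nu/2}\exp\{-\operatorname{tr}(\Sigma^{-1}A)/2\}$. A *procedure* is a sequence of measurable functions $(\nu_n,A_n,c_n)$ of the data, with $\nu_n>2p$, $A_n$ positive definite and $c_n>0$.

Fix $z>0$. Let $q_\pm$ be the quantiles of level $\Phi(\pm z)$ of $\lambda_1(\Sigma)$ under the posterior $IW_p(A_n+nS_n,\nu_n+n)$. The procedure reports $I_n=[c_nq_-,c_nq_+]$. Its local worst-case coverage is
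$$\mathrm{CP}=\lim_{M\to\infty}\limsup_{n\to\infty}\inf_{\Sigma_0\in\Theta_n(M)}P_{\Sigma_0}(\lambda_{0,1}\in I_n).$$
Some uniformity is necessary, since a prior can be tailored to any single $\Sigma_0$.

Call $A_n$ *asymptotically scalar* if $\{\lambda_1(A_n)-\lambda_p(A_n)\}/(ns_1)\to0$ in probability, uniformly on each $\Theta_n(M)$. This includes every data-dependent multiple of the identity. It also includes the bounded scale matrices of Lee et al. (2024) when the spike, in the original units, is bounded away from zero. We consider four classes of procedures.

| | $A_n$ asymptotically scalar | $A_n$ arbitrary |
|---|---|---|
| $c_n=1$ | $\mathcal P_1$ | $\mathcal P_2$ |
| $c_n$ arbitrary | $\mathcal P_3$ | $\mathcal P_4$ |

In every class $\nu_n>2p$ is arbitrary. The class $\mathcal P_1$ extends the prior calibration of Lee et al. (2024), and $\mathcal P_3$ extends their post-hoc correction.

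## 3 Optimal Coverage for the Leading Eigenvalue

### 3.1 Upper Bounds on Coverage

Put $D=(1+\alpha)\tan^2\theta$ and $U_*=\max(1-\alpha,2D)$. Define
$$\rho_1=(\cos2\theta)_+,\qquad \rho_2=\sup_{\ell\ge1}\frac{1-\beta}{\psi(\ell)}\Big\{1-\frac{\tan^2\theta(\ell)}{\ell}\Big\},$$
$$\rho_3=(1-\beta)\frac{U_*-D}{U_*^2},\qquad \rho_4=1-\beta .$$

**Theorem 3.1.** *Under Assumptions 1 and 2, every procedure in $\mathcal P_k$, $k=1,\dots,4$, satisfies*
$$\mathrm{CP}\le 2\Phi(z\sqrt{\rho_k})-1 .$$

The proof is in Appendix C. It bounds the coverage averaged over $h$ and over Haar-distributed eigenvectors, so the loss is not confined to exceptional parameters. The procedure may know the reference value and every $\tau_j$.

### 3.2 Procedures Attaining the Bounds

We centre the posterior at
$$\hat\lambda=s_1\Big(1+\frac1n\sum_{j\ge2}\frac{s_j}{s_1-s_j}\Big)^{-1},$$
a version of the estimator of Bai and Ding (2012). Let $\hat\xi$ be the leading eigenvector of $S_n$. Given $\hat s\ge s_1$, set
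$$A_n=n(\hat s-s_1)\hat\xi\hat\xi^\top+(s_1/p)I_p .$$
With $b_j=\lambda_j(S_n+A_n/n)$, define
$$\hat C=\frac1n\sum_{j\ge2}\frac{b_j}{b_1-b_j},\qquad \hat E=\frac1n\sum_{j\ge2}\frac{b_1b_j}{(b_1-b_j)^2}.$$
Given also $\hat U>0$, set
$$\nu_n=2p+n(\hat U+\hat C-1),\qquad c_n=\hat\lambda\hat U/b_1 .$$
The four procedures make the following choices.

1. $\hat s=s_1$ and $\hat U=b_1/\hat\lambda$.
2. $\hat s$ is the smallest maximizer over $s\ge s_1$ of $\frac{\hat\lambda}{s}\big\{1-\frac{\hat\lambda}{n}\sum_{j\ge2}\frac{s_j}{(s-s_j)^2}\big\}$, and $\hat U=b_1/\hat\lambda$.
3. $\hat s=s_1$ and $\hat U=\max(1-\hat C,2\hat E)+1/n$.
4. $\hat s=ns_1$ and $\hat U=1$.

Each has $\nu_n>2p$, and the $k$th belongs to $\mathcal P_k$. None uses $H$ or the reference value.

**Theorem 3.2.** *Suppose Assumptions 1 and 2 hold and $\rho_k>0$. The coverage probability of the $k$th procedure converges to $2\Phi(z\sqrt{\rho_k})-1$, uniformly on each $\Theta_n(M)$.*

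This is also proved in Appendix C. When $\rho_k=0$, every procedure in the class has $\mathrm{CP}=0$. Thus Theorem 3.1 is sharp in all cases.

**Corollary 3.3.** *Under Assumptions 1 and 2, each of $\mathcal P_1,\mathcal P_2,\mathcal P_3$ contains a procedure with $\mathrm{CP}\ge2\Phi(z)-1$ if and only if*
$$\frac{\sum_{j\ge2}\lambda_{0,j}}{n\lambda_{0,1}}\to0 .$$
*The class $\mathcal P_4$ contains one if and only if $\beta=0$.*

*Proof.* The displayed condition means $H=0$, or equivalently $\theta=0$. It gives $\rho_k=1$ for all $k$. If $\theta>0$, then $\rho_1\le\rho_2\le\cos^2\theta<1$. Moreover $U_*(1-U_*)<\alpha\le D$, which gives $\rho_3<1$. The last statement follows from $\rho_4=1-\beta$. ∎

For one spike and equal non-spiked eigenvalues, the condition is exactly (1). The class $\mathcal P_4$ avoids it only by using both freedoms together. The scale matrix of the fourth procedure overwhelms the sample spectrum, and its corrected posterior is, to first order, the law of $\hat\lambda n/\chi_n^2$.

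## 4 Posterior Spread and Available Information

### 4.1 The Largest Eigenvalue of an Inverse-Wishart Matrix

Consider a sequence $\Sigma\sim IW_p(m\Omega,m+2p)$ with real $m\to\infty$ and arbitrary $p$. Let $\omega_j=\lambda_j(\Omega)$. Suppose
$$\omega_1\to 1/T\in[0,\infty),\qquad \frac1m\sum_j\omega_j\delta_{\omega_j}\to\mu\ \text{ weakly},\qquad 0<1/T+\mu(\mathbb R)<\infty. \tag{3}$$
Every sequence of positive definite $\Omega$ satisfies (3) after rescaling and passing to a subsequence.

For $0\le t<T$ put
$$a(t)=\int\frac{t\,d\mu(u)}{1-tu},\qquad f(t)=t\{1-a(t)\}.$$
The function $f$ is concave and $f'(0)=1$. Define
$$t_*=\sup\{t<T:f'(t)>0\},\qquad x_*=f(t_*-),\qquad \sigma^2=\frac{2t_*^2f'(t_*-)}{x_*^2}.$$
Under (3), $t_*$ is finite. We have $\sigma=0$ unless $T<\infty$ and $f'(T-)>0$. In that case
$$\sigma^2=2\,\frac{1-a(T-)-Ta'(T-)}{\{1-a(T-)\}^2}\le2, \tag{4}$$
where the inequality follows from $ta'(t)\ge a(t)$.

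**Theorem 4.1.** *Assume (3), and let $q(u)$ be the $u$-quantile of $\lambda_1(\Sigma)$.*

*(i) $\lambda_1(\Sigma)\to1/x_*$ in probability.*

*(ii) For fixed $0<u<u'<1$,*
$$\limsup\sqrt m\,\log\frac{q(u')}{q(u)}\le\sigma\{\Phi^{-1}(u')-\Phi^{-1}(u)\}.$$

*(iii) If also $p\ge2$, $\limsup\omega_2<1/T$ and $f'(T-)>0$, then $\sqrt m\log\{\lambda_1(\Sigma)/\lambda^\circ\}\Rightarrow N(0,\sigma^2)$, where*
$$\lambda^\circ=\omega_1\Big(1-\frac1m\sum_{j\ge2}\frac{\omega_j}{\omega_1-\omega_j}\Big)^{-1}.$$

See Appendix A for the proof. Part (ii) is the essential statement, because it allows any configuration of eigenvalues near $\omega_1$. Part (iii) is a dimension-free form of the usual limit theorem for an outlier. It shows that the constant in (ii) cannot be reduced.

### 4.2 Information About the Spike

Let $\bar P_h$ be the law of the data when $\Sigma_0$ has eigenvalues (2) and Haar-distributed eigenvectors.

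**Proposition 4.2.** *Under Assumptions 1 and 2, for any statistics $\hat h_n$ and any $M>w>0$,*
$$\limsup_n\frac1{2M}\int_{-M}^M\bar P_h(|\hat h_n-h|\le w)\,dh\le2\Phi\Big(w\sqrt{\tfrac{1-\beta}{2}}\Big)-1+\frac wM. \tag{5}$$
*Moreover, uniformly on $\Theta_n(M)$,*
$$\sqrt n\log(\hat\lambda/\lambda_{0,1})\Rightarrow N\big(0,2/(1-\beta)\big). \tag{6}$$

The proof is in Appendix B. By Lemma B.1, the variance in (6) is consistently estimated by $2\hat\lambda^2n^{-1}\sum_{j=2}^n(s_1-s_j)^{-2}$, where $s_j=0$ for $j>p$. The resulting Wald interval has nominal limiting coverage under Assumptions 1 and 2. The undercoverage in Theorem 3.1 is therefore caused by the family of posteriors.

## 5 Numerical Values

Suppose that, in the original units, $\Sigma_0$ has one eigenvalue $\lambda$ and all others equal to one.

First let $p/n\to\infty$ and $p/(n\lambda)\to d<\infty$, with $\lambda\to\infty$. Then $H=d\delta_0$, $\beta=0$ and $\tan^2\theta=d$. Hence
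$$\rho_1=\frac{(1-d)_+}{1+d},\qquad \rho_2=\sup_{\ell\ge1}\frac{1-d/\ell^2}{\ell+d}.$$
Table 1 evaluates the limiting formulas and involves no simulation.

**Table 1.** Best attainable limiting coverage of a nominal 95% interval.

| $d$ | 0 | 0.1 | 0.2 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| $\mathcal P_1$ | 0.950 | 0.924 | 0.890 | 0.742 | 0 | 0 |
| $\mathcal P_2$ | 0.950 | 0.924 | 0.890 | 0.780 | 0.673 | 0.561 |
| $\mathcal P_3$ | 0.950 | 0.947 | 0.933 | 0.742 | 0.512 | 0.311 |

Next let $p=n$ with $\lambda$ fixed. Assumption 2 means $\lambda>2$, and then $\theta\ge\pi/4$ exactly when $\lambda\le3$. For $2<\lambda\le3$ the spike can be estimated at rate $n^{-1/2}$, but every procedure in $\mathcal P_1$ has $\mathrm{CP}=0$.

## 6 Concluding Remarks

For Gaussian data under Assumptions 1 and 2, we have found the best local worst-case coverage available from calibrating or rescaling an inverse-Wishart posterior. When the leading sample eigenvector is inconsistent, no refinement of the bias formulas within $\mathcal P_1$, $\mathcal P_2$ or $\mathcal P_3$ reaches the nominal level.

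The results concern only the leading eigenvalue, since the proof uses its convexity. They do not apply to hierarchical mixtures of inverse-Wishart priors, or to post-processing that widens the posterior on the logarithmic scale. The corresponding optimum for the lower spikes remains open.

## Appendix A. Proof of Theorem 4.1

It suffices to prove each assertion along a further subsequence of an arbitrary subsequence. Take $\Omega$ diagonal and write $\lambda_i=\lambda_i(\Sigma)$. The functions $a_m(t)=m^{-1}\sum_jt\omega_j/(1-t\omega_j)$ converge to $a$, together with their derivatives, locally uniformly on $[0,T)$. Let $t(x)$, $0\le x<x_*$, be the inverse of $f$ on $[0,t_*)$.

The matrix $\Theta=\Sigma^{-1}$ is Wishart with $p+m-1$ degrees of freedom and scale $(m\Omega)^{-1}$. We use two standard facts (Muirhead, 1982, Section 3.2). First, $v^\top\Sigma v$ has the law of $m\,v^\top\Omega v/\chi^2_m$ for fixed $v$. Second, if $\Theta^{(j)}$ is $\Theta$ without row and column $j$, then
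$$\Theta_{-j,j}=\frac{(\Theta^{(j)})^{1/2}g}{\sqrt{m\omega_j}},\qquad \Theta_{jj}=\frac{\chi+|g|^2}{m\omega_j},\qquad \Sigma_{jj}=\frac{m\omega_j}{\chi}, \tag{7}$$
where $\Theta^{(j)}$, $g\sim N(0,I_{p-1})$ and $\chi\sim\chi^2_m$ are independent.

### A.1 Variance, Moments and Linear Statistics

**Lemma A.1.** *If $m>2$ and $F$ is a Lipschitz function of $(\log\lambda_1,\dots,\log\lambda_p)$, then $\operatorname{Var}F\le\frac2{m-2}E|\nabla F|^2$.*

*Proof.* For a density $e^{-V}$ with positive definite Hessian, Brascamp and Lieb (1976) proved $\operatorname{Var}F\le E\langle(\nabla^2V)^{-1}\nabla F,\nabla F\rangle$. For the density of $\Theta$, the Hessian in direction $B$ is $\frac{m-2}2\operatorname{tr}(\Theta^{-1}B\Theta^{-1}B)$. The bound is therefore $\frac2{m-2}E\operatorname{tr}\{(\Theta\nabla_\Theta F)^2\}$, which is the stated expression. ∎

Define $Z_k(B)$ by $\det(I-xB)^{-1/2}=\sum_kZ_k(B)x^k$. Equivalently, $Z_k(B)=E(g^\top Bg)^k/(2^kk!)$ for a standard Gaussian vector $g$. The first fact above gives
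$$EZ_k(\Sigma)=Z_k(\Omega)\prod_{i=1}^k(1-2i/m)^{-1},\qquad 2k<m.$$
Fix $0<\kappa<1$ and $0<t'<T$, and take $k=\lfloor\kappa m/2\rfloor$. Since $Z_k(\Omega)\le t'^{-k}\det(I-t'\Omega)^{-1/2}$,
$$\limsup\frac2m\log EZ_k(\Sigma)\le-\kappa\log t'+\int_0^{t'}a(s)\frac{ds}s-\int_0^\kappa\log(1-r)\,dr. \tag{8}$$

The $i$th coefficient of $(1-x)^{-1/2}$ is at least $1/(2i+1)$, so $Z_k(\Sigma)\ge\lambda_1^k/(2k+1)$. By Jensen's inequality, $E\log\lambda_1$ is bounded above. We may therefore assume
$$\exp(-E\log\lambda_1)\to x_0\in(0,\infty].$$
Lemma A.1 gives $\operatorname{Var}\log\lambda_1=O(1/m)$, so $\lambda_1\to1/x_0$ in probability.

For part (iii) we also need the case $\mu=0$, $T=\infty$, which (3) excludes. There $f(t)=t$, and letting $t'\to\infty$ in (8) gives $x_0=x_*=\infty$. The next lemma holds in that case as well.

**Lemma A.2.** *Let $0<\epsilon<1$ and $x=x_m\to\bar x\in(0,(1-\epsilon)x_0)$. Put*
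$$\eta(r)=\frac{r\wedge(1-\epsilon)}{1-r\wedge(1-\epsilon)},\qquad \mathcal A=\sum_i\eta(x\lambda_i),\qquad \bar V=1-\frac{E\mathcal A}m,\qquad t_m=\frac x{\bar V}.$$
*Then $\operatorname{Var}\mathcal A=O(1)$ and $\bar V=1-a_m(t_m)+O(1/m)$. Moreover $x_0\le x_*$ and $t_m\to t(\bar x)$.*

*Proof.* We have $\eta(r)\le r/\epsilon$, $\{r\eta'(r)\}^2\le r/\epsilon^4$ and $E\operatorname{tr}\Sigma=O(m)$. Hence $E\mathcal A=O(m)$, and Lemma A.1 gives $\operatorname{Var}\mathcal A=O(1)$. By Chebyshev's inequality, the event $\mathcal G=\{x\lambda_1\le1-\epsilon\}$ has $P(\mathcal G^c)=O(1/m)$.

In the notation of (7), set
$$N_j=\eta\big(x(\Theta^{(j)})^{-1}\big),\qquad V_j=(\chi-g^\top N_jg)/m,\qquad e_j=V_j-\bar V.$$
Interlacing gives $|\operatorname{tr}N_j-\mathcal A|\le1/\epsilon$. Also $E\operatorname{tr}N_j^2=O(m)$ and $E\{(\chi/m-1)^2m/\chi\}=2/(m-2)$. It follows that $Ee_j$, $Ee_j^2$ and $E(e_j^2m/\chi)$ are all $O(1/m)$, uniformly in $j$.

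On $\mathcal G$, let $r_j=x[(\Theta-xI)^{-1}]_{jj}$, so that $\mathcal A=\sum_jr_j$. The Schur complement formula and the bound $(\Theta-xI)^{-1}\preceq\Sigma/\epsilon$ give
$$0<r_j=\frac{x\omega_j}{V_j-x\omega_j}\le\frac{x\omega_jm}{\epsilon\chi}. \tag{9}$$
Taking $j=1$ shows that $\bar V-x\omega_1\ge\epsilon-o(1)$. Thus all $D_j=\bar V-x\omega_j$ are bounded away from zero, $t_m$ is bounded, and $\limsup t_m\omega_1\le1-\epsilon$.

On $\mathcal G$ we have the identity
$$r_j=\frac{x\omega_j}{D_j}-\frac{x\omega_je_j}{D_j^2}+\frac{r_je_j^2}{D_j^2}.$$
Cauchy–Schwarz gives $E(|e_j|1_{\mathcal G^c})=O(1/m)$. Using (9) for the last term, we obtain $E(r_j1_{\mathcal G})=x\omega_j/D_j+O(\omega_j/m)$. In addition,
$$E(\mathcal A1_{\mathcal G^c})\le E\mathcal A\,P(\mathcal G^c)+(\operatorname{Var}\mathcal A)^{1/2}=O(1).$$
Summing over $j$ yields $E\mathcal A=ma_m(t_m)+O(1)$.

Every limit point $t$ of $t_m$ therefore satisfies $t<T$ and $f(t)=\bar x$. Since $\bar x$ and $\epsilon$ are arbitrary, $x_0\le x_*$. To identify $t$, repeat the argument with a fixed $x'\in(\bar x,(1-\epsilon)x_0)$. Since $t_m$ increases with $x$, this gives $t'\ge t$ with $f(t')>f(t)$. Concavity forces $f'(t)>0$, so $t=t(\bar x)$. ∎

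Fix $0<x<x_0$, and put $t=t(x)$ and $b=a(t)=1-x/t$. Lemma A.2 implies, in probability,
$$\frac1m\sum_i\frac{x\lambda_i}{1-x\lambda_i}\to b,\qquad -\frac1m\sum_i\log(1-x\lambda_i)\to L(x), \tag{10}$$
where
$$L(x)=\int_0^ta\,d\log f=\int_0^ta(s)\frac{ds}s+b+\log(1-b).$$
The second limit follows by integrating the first against $dx/x$. This is justified because $m^{-1}\sum_i\lambda_i/(1-x\lambda_i)$ is monotone in $x$.

### A.2 A Conditionally Gaussian Representation

Let $N\ge p$ and $\Xi\sim IW_N(mI,m+2N)$. Its leading $p\times p$ block has law $IW_p(mI,m+2p)$. Write the eigenvalues of $\Xi$ as $Ne^{y_1}\ge\dots\ge Ne^{y_N}$. Its eigenvector matrix can be taken Haar-distributed and independent of $y$. The first $p$ rows of that matrix have the law of $(GG^\top)^{-1/2}G$, where $G$ is a $p\times N$ standard Gaussian matrix. We can therefore realize $\Sigma=B\tilde\Sigma B^\top$ with
$$\tilde\Sigma=\Omega^{1/2}G\operatorname{diag}(e^{y})G^\top\Omega^{1/2},\qquad B=\Omega^{1/2}(GG^\top/N)^{-1/2}\Omega^{-1/2}.$$
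For fixed $m$ and $\Omega$, $B\to I$ in probability as $N\to\infty$.

The numbers $me^{-y_i}$ are $N$ times the eigenvalues of a standard real Wishart matrix with $N+m-1$ degrees of freedom. We use two published results about them.

- As $N\to\infty$, any fixed number of the smallest converge jointly in law to the smallest points of the process $\mathrm{Bessel}_{1,m-1}$ (Ramírez and Rider, 2009, Theorem 1).
- As $c\to\infty$, any fixed number of the smallest points of $c^{-4/3}(\mathrm{Bessel}_{1,2c}-c^2)$ converge jointly in law to those of the process $\mathrm{Airy}_1$ (Dumaz et al., 2021, Theorem 3 and equation (6)).

Choosing $N=N_m$ large enough, we obtain
$$y_i=\log(4/m)+O_P(m^{-2/3})\quad\text{for each fixed } i, \tag{11}$$
$$P\Big(\max_i|\log\lambda_i(\tilde\Sigma)-\log\lambda_i|>1/m\Big)\le e^{-m^2}. \tag{12}$$

Put $\Lambda(G,y)=\log\lambda_1(\tilde\Sigma)-E\log\lambda_1$. By Lemma A.1 and (12), we may assume that $\sqrt m(\log\lambda_1-E\log\lambda_1)$ and $\sqrt m\Lambda$ converge weakly to a common law $\mathcal L$.

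**Lemma A.3.** *The conditional law of $\sqrt m\Lambda$ given $y$ converges weakly to $\mathcal L$, in probability.*

*Proof.* Up to a constant, $\Lambda$ equals $\max_{|v|=1}\log\sum_ie^{y_i}(v^\top\Omega^{1/2}g_i)^2$, where $g_i$ are the columns of $G$. Hence it is convex in $y$. For each $y$, its gradient in $y$ exists for almost every $G$ and is a probability vector.

The function $E_G\Lambda$ is convex, differentiable and symmetric in $y$. At an ordered $y$, its gradient $w$ therefore satisfies $w_1\ge w_2\ge\cdots$, with equal entries at tied coordinates.

Let $\phi$ be bounded and smooth with $|\phi'|\le1$, and set $F(y)=E_G\phi(\sqrt m\Lambda)$. Then $|\partial_iF|\le\sqrt m\,w_i$. Fix $r$, and let $\bar y$ be $y$ with its first $r$ coordinates replaced by their average. By (11), $|F(y)-F(\bar y)|\le\sqrt m(y_1-y_r)\to0$ in probability.

At $\bar y$ we have $\max_iw_i\le1/r$, so $|\nabla F(\bar y)|^2\le m/r$. The map $y\mapsto\bar y$ is an orthogonal projection. Lemma A.1 applied to $\Xi$ now gives $\limsup\operatorname{Var}F(\bar y)\le2/r$. Since $F$ is bounded and $r$ is arbitrary, $\operatorname{Var}F(y)\to0$. Finally, $EF(y)\to\int\phi\,d\mathcal L$. ∎

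### A.3 The Upper Tail

For $0<x<x_*$ define
$$J(x)=\int_{t(x)}^{t_*}\frac{f(s)-x}{s^2}\,ds .$$
On the range of integration, $0<f'(s)\le f'(t(x))$. Therefore
$$J(x)\ge\frac{(x_*-x)^2}{2t_*^2f'(t(x))}. \tag{13}$$

**Lemma A.4.** *For fixed $0<x<x_0$ and $x'\ge x$,*
$$\frac2m\log P\{x'\lambda_1(\tilde\Sigma)\ge1\mid y\}\le-J(x)+\log(x'/x)+o_P(1).$$

*Proof.* Put $t=t(x)$, $b=1-x/t$ and $\kappa=1-x/t_*$, so that $b<\kappa<1$. Let $k=\lfloor\kappa m/2\rfloor$. Choose $\epsilon$ with $x<(1-\epsilon)x_0$, and let $0<\delta<\kappa-b$. Define
$$u_i=x\lambda_i(\tilde\Sigma)\wedge(1-\epsilon),\qquad R_1=\sum_i\frac{u_i}{1-u_i},\qquad R_2=-\sum_i\log(1-u_i).$$
By (10) and (12), $R_1/m\to b$ and $R_2/m\to L(x)$ in probability. Their conditional medians given $y$ have the same limits.

Each of $\sqrt{R_1}$ and $\sqrt{R_2}$ is the Euclidean norm of a fixed Lipschitz function applied to the singular values of $\Omega^{1/2}G\operatorname{diag}(e^{y/2})$. The vector of singular values is 1-Lipschitz in the Frobenius norm. On the event $e^{y_1}\le5/m$, both functions are thus $O(m^{-1/2})$-Lipschitz in $G$. Let
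$$\mathcal B=\{R_1\le m(b+\delta),\ R_2\ge m(L(x)-\delta)\}.$$
By Gaussian concentration and (11), there is $c>0$ such that $P(\mathcal B^c\mid y)\le2e^{-cm^2}$ with probability tending to one.

Let $\zeta_j=Z_j(\operatorname{diag}(u_2,\dots,u_p))$. The generating function gives
$$\sum_j\zeta_j\ge\sqrt\epsilon\,e^{R_2/2},\qquad \sum_jj\zeta_j\le\frac{R_1}2\sum_j\zeta_j .$$
On $\mathcal B$, Markov's inequality shows that the terms with $j\le k$ carry at least the fraction $c'=1-(b+\delta)/\kappa>0$ of $\sum_j\zeta_j$. If in addition $x'\lambda_1(\tilde\Sigma)\ge1$, then
$$x^kZ_k(\tilde\Sigma)\ge\sum_{j\le k}\frac{\{x\lambda_1(\tilde\Sigma)\}^{k-j}}{2k+1}\,\zeta_j\ge\frac{c'\sqrt\epsilon}{2k+1}\Big(\frac x{x'}\Big)^ke^{m(L(x)-\delta)/2}.$$

Outside the event in (12), $Z_k(\Sigma)\ge e^{-1}Z_k(\tilde\Sigma)$. Apply Markov's inequality to $Z_k(\Sigma)$, use (8), and let $t'\uparrow t_*$. Since $x/t_*=1-\kappa$ and
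$$\kappa\log(1-\kappa)-\int_0^\kappa\log(1-r)\,dr=\kappa+\log(1-\kappa),$$
we obtain
$$\limsup\frac2m\log P\{x'\lambda_1(\tilde\Sigma)\ge1,\ \mathcal B\}\le\log\frac{x'}x+\delta+\int_t^{t_*}a(s)\frac{ds}s+(\kappa-b)+\log\frac{1-\kappa}{1-b}.$$
The last three terms add up to $\int_t^{t_*}\{a(s)/s+x/s^2-1/s\}\,ds=-J(x)$.

With probability at least $1-1/m$, the conditional probability of this event given $y$ is at most $m$ times its unconditional probability. Adding $P(\mathcal B^c\mid y)$ and letting $\delta\downarrow0$ proves the lemma. ∎

### A.4 Completion of the Proof

*Part (i).* Suppose $x_0<x_*$. Then $J(x_0)>0$. Lemma A.4, with $x<x_0<x'$ close to $x_0$, gives $P\{\lambda_1(\tilde\Sigma)\ge1/x'\}\to0$. This contradicts $\lambda_1(\tilde\Sigma)\to1/x_0$. Hence $x_0=x_*$.

*Part (ii).* Ehrhard (1983) proved that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations. Given $y$, $\lambda_1(\tilde\Sigma)^{1/2}$ is a norm of $G$. Hence
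$$K(r)=\Phi^{-1}\big(P\{\lambda_1(\tilde\Sigma)^{1/2}\le r\mid y\}\big)$$
is concave in $r>0$.

Let $r<r'$ be the conditional quantiles of $\lambda_1(\tilde\Sigma)^{1/2}$ at levels $u,u'$, and put $\Delta=\Phi^{-1}(u')-\Phi^{-1}(u)$. Both $r$ and $r'$ tend to $x_*^{-1/2}$ in probability. For fixed $x<x_*$, Lemma A.4 gives $K(x^{-1/2})\ge\sqrt m\{\sqrt{J(x)}-o_P(1)\}$. By concavity, with probability tending to one,
$$\frac\Delta{r'-r}\ge\frac{K(x^{-1/2})-\Phi^{-1}(u')}{x^{-1/2}-r'}.$$
Consequently
$$2\sqrt m\log\frac{r'}r\le\Delta\,\frac{2(\sqrt{x_*/x}-1)}{\sqrt{J(x)}}+o_P(1).$$
By (13), the coefficient of $\Delta$ has upper limit at most $\sigma$ as $x\uparrow x_*$.

Lemma A.3 now shows that the quantile function $Q$ of $\mathcal L$ satisfies $Q(u')-Q(u)\le\sigma\Delta$ at all pairs of its continuity points. These points are dense, so $Q$ is continuous and the inequality holds everywhere. The quantiles of $\sqrt m(\log\lambda_1-E\log\lambda_1)$ converge to $Q$, which proves (ii).

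*Part (iii).* Let $\Sigma'=(\Theta^{(1)})^{-1}$. It has the same form as $\Sigma$, with parameters $m+1$ and $\frac m{m+1}\operatorname{diag}(\omega_2,\dots,\omega_p)$. Along a subsequence $\omega_2$ converges. The function $f$ for $\Sigma'$ then extends that for $\Sigma$ beyond $T$, and $f'(T)>0$. By (i), or by the degenerate case noted before Lemma A.2, $\lambda_1(\Sigma')$ converges in probability to a limit below $1/x_*$.

Fix $s\in\mathbb R$ and put $x=e^{-s/\sqrt m}/\lambda^\circ$, so that $x\to x_*$. Let $N_1=\eta(x\Sigma')$ with $\epsilon$ small. By (7), outside an event of vanishing probability,
$$\lambda_1<1/x\iff\chi-g^\top N_1g>mx\omega_1. \tag{14}$$

Define $f_m(t)=t\{1-m^{-1}\sum_{j\ge2}t\omega_j/(1-t\omega_j)\}$, so that $f_m(1/\omega_1)=1/\lambda^\circ$. Lemma A.2 applied to $\Sigma'$ gives $t_m\to T$ with
$$f_m(t_m)=x+O(1/m),\qquad 1-\operatorname{tr}N_1/m=x/t_m+O_P(1/m).$$
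Expanding $f_m$ at $1/\omega_1$ gives
$$\sqrt m\,(1-\operatorname{tr}N_1/m-x\omega_1)\to\frac{s\,x_*^2}{T^2f'(T)}=\frac{2s}{\sigma^2}$$
in probability.

The first statistic in (10) is convex in $x$, so its derivative converges too. For $\Sigma'$ this gives
$$\frac{\operatorname{tr}(N_1+N_1^2)}m\to-\frac{x_*}T+\frac{x_*^2}{T^2f'(T)}.$$
Since $\operatorname{tr}N_1/m\to1-x_*/T$, we get $1+\operatorname{tr}N_1^2/m\to2/\sigma^2$. As $\|N_1\|\le1/\epsilon$, the central limit theorem conditional on $N_1$ yields
$$(\chi-m-g^\top N_1g+\operatorname{tr}N_1)/\sqrt m\Rightarrow N(0,4/\sigma^2).$$
The event in (14) therefore has probability tending to $\Phi(s/\sigma)$. ∎

## Appendix B. Proof of Proposition 4.2

For uniformity it suffices to consider $\lambda=e^{h_n/\sqrt n}$ with $h_n$ bounded. In the eigenbasis of $\Sigma_0$, write the data matrix divided by $\sqrt n$ as $[x,y_2,\dots,y_p]$. Its columns are independent, with $x\sim N(0,\lambda I_n/n)$ and $y_j\sim N(0,\tau_jI_n/n)$. Put
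$$W=\sum_{j\ge2}y_jy_j^\top,\qquad R(s)=(sI-W)^{-1},\qquad \mathsf g(s)=n^{-1}\operatorname{tr}R(s),\qquad Q_j=y_j^\top R(s)y_j .$$
The nonzero eigenvalues of $S_n$ are those of $xx^\top+W$. Fix $\ell_0\in(\bar\tau,1)$ with $\beta(\ell_0)<1$. Then $\psi$ is strictly increasing on $[\ell_0,\infty)$.

The following facts are standard in proportional dimension. We prove them to cover arbitrary $p$.

**Lemma B.1.** *(a) For each $\delta>0$, $P\{\|W\|>\psi(\ell_0)+\delta\}$ is exponentially small in $n$.*

*(b) The empirical spectral distribution of $W$ converges in probability to a law $F$ on $[0,\psi(\ell_0)]$. It satisfies $\int(\psi(\ell)-u)^{-1}dF(u)=1/\ell$ for $\ell>\ell_0$. Consequently, for $\ell\ge1$,*
$$\int\frac{u\,dF}{\psi(\ell)-u}=\alpha(\ell),\qquad \int\frac{dF}{(\psi(\ell)-u)^2}=\frac1{\ell^2\{1-\beta(\ell)\}},\qquad \int\frac{u\,dF}{(\psi(\ell)-u)^2}=\frac{\tan^2\theta(\ell)}\ell. \tag{15}$$

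*(c) For deterministic $s\to\psi(1)$, $n^{-1}\sum_j|Q_j-\tau_j/(1-\tau_j)|\to0$ in probability.*

*(d) In probability, $s_1\to\psi(1)$ and $n^{-1}\sum_{j\ge2}s_j\delta_{s_j}\to u\,dF(u)$, and $s_2\le\psi(\ell_0)+o_P(1)$. The angle between the leading sample and population eigenvectors tends to $\theta$ in probability.*

*Proof.* (a) Let $\mathsf T=\operatorname{diag}(\tau_j)$, and let $G,g,g'$ be independent standard Gaussian arrays. For unit vectors $u,v$ put $w=\mathsf T^{1/2}v$. Compare the process $u^\top Gw$ with $|w|\,g^\top u+g'^\top w$. Between $(u,w)$ and $(\tilde u,\tilde w)$, the mean squared increment of the second exceeds that of the first by
$$(|w|-|\tilde w|)^2+2(1-u^\top\tilde u)(|w||\tilde w|-w^\top\tilde w)\ge0 .$$
By Cauchy–Schwarz, the second process is at most $[\ell_0\{|g|^2+g'^\top\mathsf T(\ell_0I-\mathsf T)^{-1}g'\}]^{1/2}$. The Sudakov–Fernique inequality gives $E\|W\|^{1/2}\le\psi(\ell_0)^{1/2}+o(1)$. Gaussian concentration proves (a).

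(b), (c) Let $s$ converge to a limit above $\psi(\ell_0)$. Work on the event $\|W\|\le s-\delta$ for a small $\delta>0$. Put $Q_j^0=y_j^\top(sI-W+y_jy_j^\top)^{-1}y_j$. The Sherman–Morrison formula gives $Q_j=Q_j^0(1+Q_j)$, and the $Q_j$ are uniformly bounded on this event.

Conditioning on the other columns and using interlacing shows that $|Q_j^0-\tau_j\mathsf g|$, restricted to the event, has expectation $O(\tau_j/\sqrt n)$. Hence
$$\frac1n\sum_j|Q_j(1-\tau_j\mathsf g)-\tau_j\mathsf g|\to0\quad\text{in probability}. \tag{16}$$
We also have $s\mathsf g=1+n^{-1}\sum_jQ_j$. For large fixed $s$, we have $1/s\le\mathsf g\le1$ with probability tending to one. Then (16) gives $s=\psi(1/\mathsf g)+o_P(1)$, so $\mathsf g(s)\to1/\psi^{-1}(s)$.

This identifies $F$, and the formula extends to all $\ell>\ell_0$ by analyticity. Differentiation and rearrangement give (15). Finally, (c) follows from (16) because $\mathsf g\to1$ when $s\to\psi(1)$.

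(d) For fixed $s>\psi(\ell_0)$, $x^\top R(s)x\to1/\psi^{-1}(s)$ in probability. The equation $x^\top R(s)x=1$ therefore has a root tending to $\psi(1)$, and this root is $s_1$. The statements about $s_2,s_3,\dots$ follow by interlacing. The squared cosine of the angle is $\{s_1x^\top R(s_1)^2x\}^{-1}$, which tends to $(1-\beta)/\psi(1)$. ∎

*Proof of (6).* Put $\xi(s)=x^\top R(s)x-\lambda\mathsf g(s)$. Interlacing gives $1/\hat\lambda=\mathsf g(s_1)+O_P(1/n)$, so
$$1-\lambda/\hat\lambda=\xi(s_1)+O_P(1/n).$$
For deterministic $s\to\psi(1)$, the central limit theorem given $W$ and (15) yield
$$\sqrt n\,\xi(s)\Rightarrow N\big(0,2/(1-\beta)\big). \tag{17}$$
On the event $\|W\|\le\psi(\ell_0)+\delta$, with $\delta$ small, $E\{n\xi'(s)^2\mid W\}$ is bounded near $\psi(1)$. By Cauchy–Schwarz,
$$\sqrt n\,|\xi(s_1)-\xi(\psi(1))|\le|s_1-\psi(1)|^{1/2}O_P(1)=o_P(1).$$
This proves (6). ∎

*Proof of (5).* Let $\phi$ be any statistic with values in $[0,1]$, and let $\pi(h)$ be its expectation under $\bar P_h$. By averaging over the orthogonal group, we may take $\Sigma_0$ diagonal and $\phi$ invariant under right multiplication of the data matrix by orthogonal matrices. Then
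$$\pi'(h)=\tfrac{\sqrt n}2E\{\phi\,(|x|^2/\lambda-1)\}. \tag{18}$$
We first replace the score in (18) by one of smaller variance.

The vector field $\mathcal D_j=y_j\cdot\nabla_x-x\cdot\nabla_{y_j}$ generates rotations of columns $1$ and $j$. These preserve both $\phi$ and Lebesgue measure. With $\kappa_j=\tau_j/(\lambda-\tau_j)$, the derivative of the log density along $\mathcal D_j$ is $n\,x^\top y_j/(\lambda\kappa_j)$. Hence
$$E\Big\{\phi\Big(\mathcal D_jw_j+\frac{n\,x^\top y_j}{\lambda\kappa_j}w_j\Big)\Big\}=0 \tag{19}$$
for every locally Lipschitz $w_j$ that, together with its gradient, has polynomial growth.

Take $s=\lambda(1+n^{-1}\sum_j\kappa_j)$, which tends to $\psi(1)$. Write $R=R(s)$ and $Q=x^\top Rx$. Fix $\delta>0$ with $3\delta<\psi(1)-\psi(\ell_0)$. Let $\chi\in[0,1]$ be a Lipschitz function of $\|W\|$ that equals one below $\psi(\ell_0)+\delta$ and zero above $\psi(\ell_0)+2\delta$. Use (19) with $w_j=\kappa_j\chi\,y_j^\top Rx/n$.

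Since $\mathcal D_jR=-R(xy_j^\top+y_jx^\top)R$, we have
$$\mathcal D_j(y_j^\top Rx)=Q_j(1-Q)-Q-(y_j^\top Rx)^2 .$$
Also $\sum_j(x^\top y_j)(y_j^\top Rx)=sQ-|x|^2$. Sum (19) over $j$, multiply by $\sqrt n/2$, and add the result to (18). With $B=n^{-1}\sum_j\kappa_jQ_j$, this gives
$$\pi'(h)=\tfrac{\sqrt n}2E\big[\phi\{\chi(1-B)(Q-1)+\varepsilon\}\big], \tag{20}$$
where
$$\varepsilon=(1-\chi)\Big(\frac{|x|^2}\lambda-1\Big)-\frac\chi n\sum_j\kappa_j(y_j^\top Rx)^2+\frac1n\sum_j\kappa_j(y_j^\top Rx)\,\mathcal D_j\chi .$$
The middle term is $O(|x|^2/n)$. The other two are $O(1+|x|^2)$, because $|\mathcal D_j\chi|=O(|x||y_j|)$ and $\sum_j|y_j|^2\le n\|W\|$. They vanish outside an event that depends only on $W$ and has exponentially small probability. Thus $E|\varepsilon|=O(1/n)$. Furthermore, $\chi(1-B)$ is bounded, and it tends to $1-\beta$ in probability by Lemma B.1(c).

Write $Q-1=\xi(s)+\lambda\mathsf g(s)-1$. On the support of $\chi$, $\mathsf g(s)$ agrees with the statistic $\tilde{\mathsf g}$ obtained by truncating the eigenvalues of $W$ at $\psi(\ell_0)+2\delta$. This statistic is an $O(1/n)$-Lipschitz function of the standardized Gaussian entries, so its variance is $O(n^{-2})$. With $d_n=\sqrt n(\lambda E\tilde{\mathsf g}-1)$, equation (20) becomes
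$$\pi'(h)=\tfrac12E\big[\phi\,\chi(1-B)\{\sqrt n\xi(s)+d_n\}\big]+o(1),$$
uniformly in $\phi$. For $\phi=1$ the left side vanishes, and $\xi(s)$ has mean zero given the $y_j$. It follows that $d_n\to0$.

By (17), $\zeta_n=\frac12\chi(1-B)\sqrt n\xi(s)$ converges in law to $N(0,\mathcal I)$, where $\mathcal I=(1-\beta)/2$. It is also bounded in $L^2$. For every real $c$, we have $E(\phi\zeta_n)\le c\,\pi(h)+E(\zeta_n-c)_+$. Passing to the limit along subsequences and minimizing over $c$ gives
$$\pi'(h)\le\sqrt{\mathcal I}\,\varphi\big(\Phi^{-1}(\pi(h))\big)+\epsilon_n .$$
Here $\epsilon_n>0$ tends to zero and does not depend on $\phi$ or on $h\in[-M,M]$.

For $|u|\le M-w$, integration yields
$$\int_{\pi(u-w)}^{\pi(u+w)}\frac{dr}{\sqrt{\mathcal I}\,\varphi(\Phi^{-1}(r))+\epsilon_n}\le2w .$$
Among intervals of a given length, this integral is smallest for the one centred at $1/2$. Therefore, uniformly in $\phi$ and $u$,
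$$\pi(u+w)-\pi(u-w)\le2\Phi(w\sqrt{\mathcal I})-1+o(1). \tag{21}$$

Finally, write $\bar P_h(|\hat h_n-h|\le w)=\bar P_h(\hat h_n\ge h-w)-\bar P_h(\hat h_n>h+w)$. Shifting the variable of integration in each term gives
$$\int_{-M}^M\bar P_h(|\hat h_n-h|\le w)\,dh\le2w+\int_{-M+w}^{M-w}\{\bar P_{u+w}(\hat h_n\ge u)-\bar P_{u-w}(\hat h_n>u)\}\,du .$$
The laws $\bar P_h$ are mutually absolutely continuous, so the strictness of the inequalities matters for at most countably many $u$. Applying (21) to $\phi=1\{\hat h_n>u\}$ proves (5). ∎

## Appendix C. Proofs of Theorems 3.1 and 3.2

Put $v_k=\rho_k/(1-\beta)$, $m=n+\nu_n-2p>n$ and $b_j=\lambda_j(S_n+A_n/n)$. The posterior has the form in Section 4.1, with $\omega_j=nb_j/m$.

*Proof of Theorem 3.1.* We claim that, for every $\delta>0$ and uniformly on $\Theta_n(M)$,
$$P\big\{\lambda_{0,1}\in I_n,\ \ \sqrt n\log(q_+/q_-)>2z\sqrt{2v_k}+2\delta\big\}\to0. \tag{22}$$
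Granting this, apply (5) with $\hat h_n=\sqrt n\log(c_n\sqrt{q_-q_+})$ and $w=z\sqrt{2v_k}+\delta$. Worst-case coverage is at most average coverage. Letting $M\to\infty$ and then $\delta\downarrow0$ gives the theorem.

Suppose (22) fails. Along a subsequence we can then choose deterministic data sets in the event of (22) for which the eigenvalue limits in Lemma B.1(d) hold. For $k=1,3$ we can also require $\lambda_1(A_n)-\lambda_p(A_n)=o(n)$.

Divide $\Sigma$ by $\omega_1+m^{-1}\sum_j\omega_j$, which does not change $q_+/q_-$. Pass to a subsequence on which (3) holds for the rescaled matrix and $m/n\to\gamma\in[1,\infty]$. Theorem 4.1(ii) gives
$$\limsup\sqrt n\log(q_+/q_-)\le2z\sqrt{2v},\qquad v=\sigma^2/(2\gamma).$$
A contradiction follows once we show $v\le v_k$.

We may assume $v>0$. Then $\gamma<\infty$, $T<\infty$ and $f'(T-)>0$. With $r_j=b_j/b_1$, define
$$C=\gamma a(T-)=\lim_{u\uparrow1}\lim_n\frac1n\sum_j\frac{ur_j}{1-ur_j},\qquad E=\gamma Ta'(T-)=\lim_{u\uparrow1}\lim_n\frac1n\sum_j\frac{ur_j}{(1-ur_j)^2},$$
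and put $U=\gamma-C$. The summands defining $C$, $E$ and $E-C$ all increase with $r_j$. By (4) and Theorem 4.1(i),
$$v=\frac{U-E}{U^2},\qquad U>E\ge0,\qquad \frac{q_\pm}{b_1}\to\frac1U. \tag{23}$$

*Class $\mathcal P_4$.* By (4), $v\le1/\gamma\le1=v_4$.

*Class $\mathcal P_2$.* Here $q_-\le\lambda_{0,1}\le q_+$ and $\lambda_{0,1}\to1$, so (23) forces $b_1\to U$. Since $b_1\ge s_1$, we have $U=\psi(\ell)$ for some $\ell\ge1$. Weyl's inequality gives $b_j\ge s_j$. Hence, by (15),
$$E\ge U\int\frac{s\,dF(s)}{(U-s)^2}=\frac{U\tan^2\theta(\ell)}\ell .$$
Substitution in (23) gives $v\le v_2$.

*Class $\mathcal P_1$.* Again $b_1\to U\ge\psi(1)$. Put $e_n=\lambda_p(A_n)/n$. Then
$$b_j\ge s_j+e_n,\qquad b_1=s_1+e_n+o(1), \tag{24}$$
so $e_n\to e=U-\psi(1)$. It follows that
$$E\ge\lim_{u\uparrow1}U\int\frac{us\,dF(s)}{\{U-u(s+e)\}^2}=U\tan^2\theta .$$
Thus $0<v\le(1-\tan^2\theta)/U$. In particular $\theta<\pi/4$, and
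$$v\le\frac{1-\tan^2\theta}{1+\alpha}=\frac{\cos2\theta}{1-\beta}=v_1 .$$

*Class $\mathcal P_3$.* Relation (24) still holds. It gives $r_j\ge s_j/(s_1+o(1))$, even if $e_n$ is unbounded. By (15),
$$C\ge\alpha,\qquad E-C\ge\int\frac{s^2\,dF(s)}{(\psi(1)-s)^2}=D-\alpha\ge0 .$$
The function $c\mapsto\{\gamma-2c-(D-\alpha)\}/(\gamma-c)^2$ is nonincreasing on $[0,\gamma)$. Therefore
$$v\le\frac{\gamma-2C-(D-\alpha)}{(\gamma-C)^2}\le\frac{(\gamma-\alpha)-D}{(\gamma-\alpha)^2}.$$
Here $\gamma-\alpha$ is positive and at least $1-\alpha$. Among such values of $x$, the ratio $(x-D)/x^2$ is largest at $x=U_*$. Hence $v\le v_3$. ∎

*Proof of Theorem 3.2.* For each procedure $m=n(\hat U+\hat C)$. The centre in Theorem 4.1(iii) is therefore $\lambda^\circ=b_1/\hat U$, and $c_n\lambda^\circ=\hat\lambda$. We check that
$$\frac{\hat U-\hat E}{\hat U^2}\to v_k\quad\text{in probability}. \tag{25}$$
The term $(s_1/p)I_p$ in $A_n$ changes $\hat C$ and $\hat E$ by $o_P(1)$.

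For procedures 1 and 3, Lemma B.1 gives $\hat C\to\alpha$ and $\hat E\to D$. The limits of $\hat U$ are $1+\alpha$ and $U_*$, respectively, which gives (25). For procedure 4, $\hat C$ and $\hat E$ tend to zero and $\hat U=1$.

For procedure 2, the criterion converges in probability to
$$\frac1s\Big\{1-\int\frac{u\,dF(u)}{(s-u)^2}\Big\},$$
uniformly on $[\psi(1)-\delta,\infty)$ for small $\delta$. By (15), its maximum over $s\ge\psi(1)$ is $v_2>0$. It tends to zero at infinity. Hence $\hat s=O_P(1)$, and (25) holds.

In all four cases, with probability tending to one, $m/n$ and $m^{-1}\sum_jb_j/b_1$ are bounded, $\hat U$ is bounded away from zero, and $b_2/b_1$ is bounded away from one. Theorem 4.1(iii) therefore applies to $\Sigma/\omega_1$ along subsequences, with
$$f'(1)=\lim\frac nm(\hat U-\hat E)>0,\qquad \sigma^2\lim\frac nm=2v_k .$$
The second value does not depend on the subsequence. Consequently
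$$\sqrt n\log(c_nq_\pm/\hat\lambda)\to\pm z\sqrt{2v_k}$$
in probability, along every sequence $\Sigma_0\in\Theta_n(M)$. Combining this with (6), the coverage converges uniformly to $2\Phi\big(z\sqrt{(1-\beta)v_k}\big)-1$, as claimed. ∎
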